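# Sampling a posterior from predictive distributions can require nearly quadratically many queries

Claude

*Autonomous unpublished manuscript*

## Abstract

How often must one consult a prediction rule to recover the posterior behind it? Freer and Roy (2010) showed that the predictive distributions of an exchangeable sequence compute the posterior of its directing random measure, by simulating future observations one at a time. We determine how far this procedure can be improved when the rule is a black box. We consider exchangeable sequences in $[0,1]$, and randomized algorithms that may ask for the exact predictive distribution after any hypothetical data set. For the mean of the directing measure and Wasserstein error $\epsilon$, the worst-case number of queries is $\Theta(\epsilon^{-2}/\log(1/\epsilon))$ for sampling the posterior and $\Theta(\epsilon^{-3}/\log(1/\epsilon))$ for computing it. Even with polynomially many parallel queries, both tasks need $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ sequential rounds. The lower bounds hold for computable rules with positive densities. They imply that, for sampling the directing measure itself, forward simulation is query-optimal up to a logarithmic factor.

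## 1 Introduction

Many Bayesian models are specified by a rule for predicting the next observation. For an exchangeable sequence $X=\{X_i\}_{i\ge1}$, such a rule contains everything needed for inference. Freer and Roy (2010, Thm. 4) proved that a single program turns the predictives $\{\mathbf P[X_{k+1}\mid X_{1:k}]\}_{k\geq0}$ into the posteriors $\{\mathbf P[\nu\mid X_{1:k}]\}_{k\geq0}$ of the directing random measure $\nu$. Their program extends the data by drawing from each predictive in turn. The same procedure, now called predictive resampling, underlies martingale posteriors (Fong, Holmes, and Walker 2023).

Forward simulation is slow. Suppose the observations lie in $[0,1]$ and we care only about the mean

$$\theta=\int x\,\nu(dx).$$

Averaging $n$ simulated observations gives a posterior sample of $\theta$ with error of order $n^{-1/2}$. Accuracy $\epsilon$ therefore costs about $\epsilon^{-2}$ evaluations of the rule, one after another.

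There are two reasons to hope for much better. First, an exact prediction is far more informative than a draw from it. For binary sequences, $O(1/\epsilon)$ simultaneous evaluations determine the whole posterior to within $\epsilon$ (Example 2). Second, nothing obliges us to extend the data one point at a time. A single evaluation at a very long, typical continuation would already give an accurate posterior sample.

We show that for real-valued sequences these freedoms are worth exactly a logarithmic factor in the worst case. Section 2 states the results. Section 3 constructs exchangeable sequences in which typical data sets can be found only one step at a time, and in which exact predictions on short data sets reveal nothing about the fine structure of the posterior. Section 4 gives matching algorithms, and Section 5 discusses earlier work.

## 2 Query complexity of posterior analysis

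### 2.1 Basic notions

The letters $c,C$ denote positive absolute constants that may change from line to line. For a compactly supported signed measure $\tau$ on $\mathbb R$ of total mass zero, put

$$\|\tau\|=\int|\tau(-\infty,t]|\,dt=\sup\Big\{\int F\,d\tau: F\text{ is 1-Lipschitz}\Big\}.$$

The Wasserstein distance between probability measures is $W(\lambda,\lambda')=\|\lambda-\lambda'\|$.

**Definition 1 (Prediction rule).** A *history* is a finite sequence in $[0,1]$. A *prediction rule* for an exchangeable sequence $X$ in $[0,1]$ is a Borel map $\sigma$ from histories to probability measures on $[0,1]$ such that $\sigma(X_{1:j})=\mathbf P[X_{j+1}\mid X_{1:j}]$ a.s. for every $j\ge0$.

An algorithm *queries* a history $h$, of any length, and receives $\sigma(h)$ exactly. Queries are made in *rounds*, and may depend on the algorithm's randomness and on the answers from earlier rounds. An algorithm *uses $Q$ queries and $R$ rounds* if it never exceeds these totals, whatever answers it receives. Other computation is free. Lower bounds in this model apply in particular to programs that see only approximations of $\sigma(h)$.

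**Definition 2 (Sampling and computing).** Fix $k\geq0$. An algorithm receives data $x_{1:k}$ and query access to $\sigma$. Write $\lambda=\mathbf P[\theta\mid X_{1:k}=x_{1:k}]$.

- The algorithm *$\epsilon$-samples* the posterior if it outputs a point of $[0,1]$ whose law is within $W$-distance $\epsilon$ of $\lambda$.
- It *$\epsilon$-computes* the posterior if it outputs a probability measure $\hat\lambda$ on $[0,1]$ with $\mathbf E\,W(\hat\lambda,\lambda)\le\epsilon$.

In each case the guarantee must hold for every prediction rule and almost all data under the corresponding model.

By convexity of $W$, an algorithm that $\epsilon$-computes can also $\epsilon$-sample, by drawing from $\hat\lambda$.

**Example 1.** The average of $n$ simulated observations has expected distance at most $1/(2\sqrt n)$ from $\theta$. So forward simulation $\epsilon$-samples with $O(\epsilon^{-2})$ queries. Repeated $O(\epsilon^{-2})$ times, it $\epsilon$-computes with $O(\epsilon^{-4})$ queries.

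**Example 2.** Suppose $X$ is known to be $\{0,1\}$-valued. Querying the data followed by $j$ ones, for $0\le j<J$, gives the first $J$ posterior moments of $\theta$. These determine the posterior to within $O(1/J)$ (Tian, Kong, and Valiant 2017, Thm. 3). Hence $O(1/\epsilon)$ queries in one round suffice.

### 2.2 Main results

**Theorem 1 (Lower bounds).** *For all $k\geq0$ and all sufficiently small $\epsilon$, an algorithm that $\epsilon$-samples the posterior using $Q$ queries and $R$ rounds satisfies*

$$R\ge\frac{c\,\epsilon^{-2}}{\log(Q/\epsilon)}\qquad\text{and}\qquad Q\ge\frac{c\,\epsilon^{-2}}{\log(1/\epsilon)}.$$

*If it $\epsilon$-computes the posterior, then also $Q\ge c\,\epsilon^{-3}/\log(1/\epsilon)$. These bounds hold even if the algorithm need only succeed on computable prediction rules whose finite-dimensional distributions have positive, piecewise constant densities.*

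Here "computable" means computable on almost all histories, uniformly in their length, as in Freer and Roy (2010).

**Theorem 2 (Matching algorithms).** *For all $k\geq0$ and all sufficiently small $\epsilon$, the posterior can be $\epsilon$-sampled using $C\epsilon^{-2}/\log(1/\epsilon)$ queries. It can be $\epsilon$-computed using $C\epsilon^{-3}/\log(1/\epsilon)$ queries and $C\epsilon^{-2}/\log(1/\epsilon)$ rounds.*

We can likewise ask for a sample of $\nu$ itself, measuring error by the Wasserstein distance whose ground metric is $W$.

**Corollary 1.** *For exchangeable sequences in $[0,1]$, forward simulation samples the posterior of $\nu$ to within $\epsilon$ using $O(\epsilon^{-2})$ queries. In the worst case, every algorithm needs $\Omega(\epsilon^{-2}/\log(1/\epsilon))$.*

*Proof.* The empirical measure of $n$ simulated observations has expected $W$-distance at most $1/(2\sqrt n)$ from $\nu$. The lower bound follows from Theorem 1 because $\nu\mapsto\theta$ is 1-Lipschitz. □

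It suffices to prove both theorems for $k=0$. For Theorem 2, note that for almost all data, $h\mapsto\sigma(x_{1:k},h)$ is a prediction rule for an exchangeable sequence whose de Finetti measure is the posterior.

For Theorem 1, replace $\nu$ by the equal mixture of its image under $x\mapsto x/2$ and the uniform distribution on $(1/2,1]$. The new mean is $\theta/4+3/8$, and a query to the new rule can be answered with one query to the old rule. Data drawn uniformly from $(1/2,1]^k$ leave the prior unchanged. Thus accuracy $\epsilon$ with $k$ observations yields accuracy $4\epsilon$ with none.

## 3 Prediction rules that conceal their posteriors

Each observation will encode a coin flip of unknown bias $p$, together with values of random polynomials over a finite field. The leading coefficients of these polynomials force an algorithm to proceed one step at a time. Their constant terms are correlated with $p$ just enough to cancel all information that exact predictions would otherwise give about which of two priors is in use.

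### 3.1 Priors with matching moments

Write $p=\cos^2(\phi/2)$. Polynomials in $p$ of degree $r$ are then the even trigonometric polynomials in $\phi$ of degree $r$. Let $\alpha=\mathrm{Beta}(\frac12,\frac12)$, the law of $p$ when $\phi$ is uniform. Put $\beta_{a,b}(p)=p^a(1-p)^b$, and let $H$ denote Hamming distance.

**Lemma 1.** *For every sufficiently large integer $J$ there are $G\ge cJ$ pairs of computable probability measures $\mu_g^0,\mu_g^1$ on $[0,1]$, $1\le g\le G$, such that $\mu_g^0$ and $\mu_g^1$ have the same first $J$ moments and, for all $\omega,\omega'\in\{0,1\}^G$,*

$$\Big\|\sum_g\big(\mu_g^{\omega_g}-\mu_g^{\omega'_g}\big)\Big\|\ge \frac{c\,H(\omega,\omega')}{J}.\tag{1}$$

*Proof.* The Fejér kernel $K(\phi)=\sin^2(J\phi/2)/(J\sin^2(\phi/2))$ has degree $J-1$ and mean one. Choose $G\geq cJ$ points $\phi_g\in[\pi/3,2\pi/3]$ spaced $80/J$ apart. For $i\in\{0,1\}$, place mass $K(\phi-\phi_g)/(2J)$ at each point $\phi$ of the grid

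$$\Lambda^i=\{(j+i/2)\pi/J:0\le j<2J\},$$

and let $\mu_g^i$ be the image under $\phi\mapsto p$. Averaging over either grid integrates trigonometric polynomials of degree less than $2J$ exactly. So these are probability measures with the same first $J$ moments.

Since $K(\phi)\le\pi^2/(J\phi^2)$ for $|\phi|\le\pi$, the mass at circular distance more than $20/J$ from $\phi_g$ is at most $\sum_{j\ge0}\pi^2/(20+\pi j)^2<1/4$. Let $\chi_g$ equal one within $20/J$ of $\phi_g$, vanish beyond $40/J$, and be linear in between. Define

$$F(p)=-\cos(2J\phi)\sum_g(\omega_g-\omega'_g)\chi_g(\phi),\qquad\phi\in[0,\pi].$$

Then $|F|\le1$. Also $F$ is $CJ$-Lipschitz, because $|dp/d\phi|$ is bounded below on its support. Since $\cos(2J\phi)=(-1)^i$ on $\Lambda^i$, each $g$ with $\omega_g\ne\omega_g'$ satisfies $\int F\,d(\mu_g^{\omega_g}-\mu_g^{\omega'_g})\ge2(\frac34-\frac14)=1$. This gives (1). □

The next lemma shows that when $J$ moments agree, the discrepancies at orders well below $J^2$ can be removed by very small corrections.

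**Lemma 2.** *Let $J,n\ge1$. Let $\tau$ be a signed measure on $[0,1]$, with $|\tau|([0,1])\le1$, that annihilates polynomials of degree at most $J$. For $0\le a,b\le n$, let $\ell_{a,b}$ be the affine function satisfying*

$$\int L\,\beta_{a,b}\,\ell_{a,b}\,d\alpha=\int L\,\beta_{a,b}\,d\tau\quad\text{for all affine }L.\tag{2}$$

*Then $\ell_{0,0}=0$, and $|\ell_{a,b}|\le Cn^4e^{-J^2/(6n)}$ on $[0,1]$.*

*Proof.* The first claim is immediate. Consider any $\beta=\beta_{a,b}$ of degree $r=a+b$ with $1\le r\le2n+1$, as a function of $\phi$. The identity

$$\big|\cos\tfrac{\phi+\mathrm iy}2\big|^2+\big|\sin\tfrac{\phi+\mathrm iy}2\big|^2=\cosh y$$

gives $|\beta(\phi+\mathrm iy)|\le(\cosh y)^r\max\beta\le e^{ry^2/2}\max\beta$, where the maximum is over real arguments. Shifting the contour by $|j|/r$ bounds the Fourier coefficients:

$$|\hat\beta(j)|\le e^{-j^2/(2r)}\max\beta.$$

Since $\beta\ge0$, we also have $\max\beta\le(2r+1)\int\beta\,d\alpha$. The measure $\tau$ annihilates the part of $\beta$ with frequencies $|j|\le J$. Hence

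$$\Big|\int\beta\,d\tau\Big|\le\delta\int\beta\,d\alpha,\qquad\delta=Cn^2e^{-J^2/(6n)}.\tag{3}$$

For $a,b\le n$, the normalization of $\beta_{a,b}\,\alpha$ is $\mathrm{Beta}(a+\frac12,b+\frac12)$. Call its mean $\bar p$; its variance $v$ is at least $c/n^2$. Write $\ell_{a,b}=A+A'(p-\bar p)$. Take $L=1$ and $L=p-\bar p$ in (2), and apply (3) to $\beta_{a,b}$ and $\beta_{a+1,b}$. This gives $|A|\le\delta$ and $|A'|\le2\delta/v$. □

### 3.2 The construction

Fix a query budget $Q\geq1$ and a large $J$. Choose a prime $q\in[QJ^4,2QJ^4]$ and set

$$n=\Big\lfloor\frac{J^2}{200\log(QJ)}\Big\rfloor.\tag{4}$$

Assume $n\ge1$. We call $g\in\{1,\dots,G\}$ a *tag*, and put $\rho_g^i=(\alpha+\mu_g^i)/2$. A model is specified by three parameters for each tag:

- a *bit* $\omega_g\in\{0,1\}$;
- *keys* $\kappa_{g,1},\dots,\kappa_{g,n}\in\mathbb F_q$;
- a *mark* $\zeta_g\in\mathbb F_q$.

These are constants of the model, unknown to the algorithm.

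Fix a tag $g$. For $y\in\mathbb F_q^n$ define

$$u_0=1,\qquad u_j(y)=1-q\,\mathbf 1\{y_j=\zeta_g\}\quad(1\le j\le n),\qquad u_{n+1}=0,$$

and let $\gamma_a=u_a-u_{a+1}$. Take $\ell_{a,b}$ from Lemma 2 with $\tau=\rho_g^1-\rho_g^0$. For $z=(z^1,z^0)\in\mathbb F_q^n\times\mathbb F_q^n$, define a measure on $[0,1]$ by

$$\rho_{g,z}=\begin{cases}\rho_g^0&\text{if }\omega_g=0,\\[2pt]
\rho_g^1-\sum_{a,b=0}^n\gamma_a(z^1)\,\gamma_b(z^0)\,\ell_{a,b}\,\alpha&\text{if }\omega_g=1.\end{cases}\tag{5}$$

We have $|\gamma_a|\le q$ and $n\le J^2$. The density subtracted in (5) is therefore at most

$$Cq^2n^6e^{-J^2/(6n)}\le CQ^2J^{20}(QJ)^{-33}\le\tfrac12$$

in absolute value. Since $\rho_g^1\ge\alpha/2$, every $\rho_{g,z}$ is nonnegative.

For uniform $y$, the mean of $\gamma_a(y)$ is $\mathbf 1\{a=0\}$. As $\ell_{0,0}=0$, the average of $\rho_{g,z}$ over all $z$ is $\rho_g^{\omega_g}$. So $q^{-2n}\rho_{g,z}(dp)$ is a probability distribution on pairs $(z,p)$, under which $p\sim\rho_g^{\omega_g}$.

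Now generate a random *table* as follows.

1. Draw a uniform tag $g$, and then $(z,p)$ from the distribution just described.
2. For $i\in\{0,1\}$ and $1\le j\le n$, draw a polynomial $f_j^i(t)=\kappa_{g,j}t^j+\dots+z_j^i$ over $\mathbb F_q$, whose $j-1$ middle coefficients are independent and uniform.
3. For each nonzero $t\in\mathbb F_q$, draw an independent $B_t\sim\mathrm{Bernoulli}(p)$. Row $t$ of the table is
$$\big(g,\ t,\ B_t,\ f_1^{B_t}(t),\dots,f_n^{B_t}(t)\big).$$

Rows belong to the alphabet $\Sigma=\{1,\dots,G\}\times\mathbb F_q^*\times\{0,1\}\times\mathbb F_q^n$. We call the last $n$ entries of a symbol its *shares*. Partition $[0,1]$ into cells of measure $1/|\Sigma|$, one per symbol, so that the cell of a symbol with coin value $B$ is a pair of intervals symmetric about $1/4+B/2$. Endpoints are assigned arbitrarily.

Finally, with probability $1/2$ let $\nu$ be Lebesgue measure on $[0,1]$. Otherwise let $\nu$ be uniform on the union of the $q-1$ cells of the rows of a random table.

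For $S\subseteq\Sigma$, let $\Pi(S)$ be the probability that every element of $S$ is a row of the table. Suppose the entries of a history $h$ of length $r$ occupy exactly the cells in $S$. Then the density of $X_{1:r}$ at $h$ is

$$\frac12+\frac12\Big(\frac{|\Sigma|}{q-1}\Big)^{r}\,\Pi(S).\tag{6}$$

Define $\sigma$ by ratios of these positive, piecewise constant densities. It is computable, since $\Pi$ is a finite list of computable reals. By (6), the answer to $h$ depends on the model only through $\Pi(S)$ and the values $\Pi(S\cup\{y\})$ for $y\in\Sigma$. In particular, repeating an observation gives access to nothing new.

The law $\lambda_\omega$ of $\theta$ does not depend on the keys or marks. When the table is used, $\theta=1/4+\bar B/2$, where $\bar B$ is the average of the $q-1$ coin flips. Replacing $\bar B$ by $p$ moves $\lambda_\omega$ by at most $J^{-2}/2$. After this replacement, the distance between the laws for $\omega$ and $\omega'$ is the left side of (1) divided by $8G$. So for an absolute constant $c_1\in(0,1]$,

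$$W(\lambda_\omega,\lambda_{\omega'})\ge\frac{c_1H(\omega,\omega')}{GJ}-J^{-2}.\tag{7}$$

The construction and (7) remain valid with $G=1$, using only the first pair from Lemma 1.

### 3.3 What queries reveal

A nonempty set $S\subseteq\Sigma$ has *type* $(g;a,b)$ if its symbols all have tag $g$ and distinct values of $t$, with $a$ coin values equal to one and $b$ equal to zero. Its *depth* is $\max(a,b)$.

Such a set is *valid* if, for each $j\le\min(a,n)$, the $j$th shares of its $a$ ones lie on a polynomial of degree at most $j$ whose coefficient of $t^j$ is $\kappa_{g,j}$, and likewise for its $b$ zeros. These polynomials are unique. We call their constant terms the *labels* of $S$.

If $S$ is nonempty and is not a valid set of some type, then $\Pi(S)=0$. For valid $S$ of type $(g;a,b)$,

$$\Pi(S)=\frac1{GN_aN_b}\int\beta_{a,b}\,d\bar\rho_S,\qquad N_a=\prod_{j=1}^nq^{\min(a,j)},\tag{8}$$

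where $\bar\rho_S$ is the uniform average of $\rho_{g,z}$ over those $z$ that agree with the labels of $S$.

To verify (8), condition on $g,z,p$. The coin values have probability $\beta_{a,b}(p)$. For $j>a$, the $j$th shares of the ones are uniform on $\mathbb F_q^a$, because there are at least $a$ free middle coefficients and the points $t$ are distinct and nonzero. For $j\le a$, they take the prescribed values with probability $q^{-(j-1)}$ if $z_j^1$ equals the label, and with probability zero otherwise. The zeros are treated in the same way. Summing over $z$ contributes one more factor $q^{-1}$ per label.

A query is a *$g$-query* if its set of symbols has type $(g;a,b)$ for some $a,b$. It inherits the depth, validity and labels of that set.

**Lemma 3.** *Fix a tag $g$ and the parameters of all other tags.*

*(a) The answer to a query that is not a $g$-query does not depend on the parameters of $g$. The answer to an invalid $g$-query is Lebesgue measure.*

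*(b) If $\omega_g=0$, no answer depends on $\zeta_g$, and the answer to a $g$-query of depth at most $i\le n$ depends only on $\kappa_{g,1},\dots,\kappa_{g,i}$.*

*(c) A valid $g$-query of depth less than $n$, none of whose labels is $\zeta_g$, has the same answer for $\omega_g=0$ and $\omega_g=1$.*

*Proof.* We begin with (c). Let the query have symbol set $S$ of type $(g;a,b)$, and let $\omega_g=1$. Over those $z$ agreeing with the labels, $u_j(z^1)$ equals one for $j\le a$ and averages to zero for $j>a$. The analogous statement holds independently for $z^0$. Hence $\bar\rho_S=\rho_g^1-\ell_{a,b}\,\alpha$, and (2) with $L=1$ gives

$$\int\beta_{a,b}\,d\bar\rho_S=\int\beta_{a,b}\,d\rho_g^0.$$

By (8), $\Pi(S)$ is the same for both values of $\omega_g$.

Next let $S'=S\cup\{y\}\neq S$. Validity does not depend on $\omega_g$, so we may assume that $S'$ is valid. By symmetry, suppose it has type $(g;a+1,b)$. It has the labels of $S$ and one new label, which may equal $\zeta_g$. If $u$ is the resulting value of $u_{a+1}(z^1)$, then

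$$\bar\rho_{S'}=\rho_g^1-\big((1-u)\ell_{a,b}+u\,\ell_{a+1,b}\big)\alpha.$$

Apply (2) to $\ell_{a,b}$ with $L=p$, and to $\ell_{a+1,b}$ with $L=1$. Both $\ell_{a,b}\alpha$ and $\ell_{a+1,b}\alpha$ give $\beta_{a+1,b}$ the same integral as $\rho_g^1-\rho_g^0$ does. Therefore

$$\int\beta_{a+1,b}\,d\bar\rho_{S'}=\int\beta_{a+1,b}\,d\rho_g^0,$$

whatever the value of $u$. This proves (c).

The same calculation with $S$ empty shows that $\Pi(\{y\})$ does not depend on any parameters. This proves (a) for the empty query. The other cases of (a) follow from (6), since $\Pi$ vanishes on sets with mixed tags and on supersets of sets where it vanishes.

For (b), we have $\bar\rho_S=\rho_g^0$, so $\Pi(S)$ depends on the parameters only through validity. The interpolation condition at level $j$ is automatic when there are exactly $j$ points. Thus validity of sets of depth at most $i+1$ involves only the first $i$ keys. □

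**Lemma 4.** *Consider an algorithm using $Q$ queries. Fix its randomness, a tag $g$, and the parameters of the other tags. Draw the keys and mark of $g$ independently and uniformly, and run the algorithm first with $\omega_g=0$ and then with $\omega_g=1$. Let $A_g$ be the number of rounds of the first run that contain a $g$-query. Then*

$$\mathbf P\{A_g<n\text{ and the two runs differ}\}\le3J^{-2}.$$

*Proof.* Call a round *active* if it contains a $g$-query. Call a valid $g$-query *premature* if it is made in the $i$th active round, for some $i<n$, and has depth greater than $i$.

Consider a modified first run in which, for every $i$, all $g$-queries of depth greater than $i$ in the $i$th active round are answered by Lebesgue measure. By Lemma 3(a,b), the queries of its $i$th active round, for $i<n$, are determined by $\kappa_{g,1},\dots,\kappa_{g,i-1}$. A query of depth greater than $i$ is valid for at most one value of $\kappa_{g,i}$, since $i+1$ points determine a polynomial of degree at most $i$. The modified run therefore makes at most $Q/q$ premature queries in expectation. During the first $n-1$ active rounds, it agrees with the true first run until a premature query has been issued. So the first run makes one with probability at most $Q/q$.

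The first run and its labels are independent of $\zeta_g$, and there are at most $2nQ$ labels. So one of them equals $\zeta_g$ with probability at most $2nQ/q$.

Suppose neither event occurs and $A_g<n$. Then every valid $g$-query of the first run satisfies the hypotheses of Lemma 3(c), and every other query is covered by Lemma 3(a). The runs therefore coincide. Finally, $(2n+1)Q/q\le3J^{-2}$. □

### 3.4 The lower bounds

*Proof of Theorem 1.* Take $J=\lfloor c_1/(12\epsilon)\rfloor$ and define $n$ by (4). If $n=0$, the bound on rounds follows from $R\ge1$. So assume $n\ge1$.

Suppose an algorithm $\epsilon$-samples with $R<n$, and use the construction with $G=1$. For each $\omega\in\{0,1\}$, average the law of the output over the keys and mark. By convexity this average is within $\epsilon$ of $\lambda_\omega$. By Lemma 4, the two averages are within $3J^{-2}$ in total variation, and hence in $W$. Now (7) gives

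$$12\epsilon-J^{-2}\le2\epsilon+3J^{-2},$$

which is false for small $\epsilon$. Hence $R\ge n$, proving the bound on rounds.

For both bounds on queries we may assume $Q\le\epsilon^{-3}$, so that $n\ge c\epsilon^{-2}/\log(1/\epsilon)$. An algorithm using $Q$ queries needs at most $Q$ rounds, so the bound for sampling follows.

Now suppose an algorithm $\epsilon$-computes with $Q\le nG/8$, where we use all $G\ge cJ$ tags. Draw all bits, keys and marks independently and uniformly. Let $\hat\omega$ minimize $W(\hat\lambda,\lambda_{\hat\omega})$, so that $\mathbf E\,W(\lambda_{\hat\omega},\lambda_\omega)\le2\epsilon$.

Let $Q_g$ be the number of $g$-queries. Then $\sum_gQ_g\le Q$, and

$$\mathbf P\{A_g\ge n\}\le\frac{\mathbf E[Q_g\mid\omega_g=0]}n\le\frac{2\,\mathbf EQ_g}n.$$

When the two runs of Lemma 4 coincide, $\hat\omega_g$ is wrong in one of them. Thus

$$\mathbf E\,H(\hat\omega,\omega)\ge\frac12\sum_g\Big(1-3J^{-2}-\frac{2\,\mathbf EQ_g}n\Big)\ge\frac G3.$$

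By (7), $2\epsilon\ge c_1/(3J)-J^{-2}\ge4\epsilon-J^{-2}$, again a contradiction. So $Q>nG/8\ge c\epsilon^{-3}/\log(1/\epsilon)$. □

## 4 Posterior analysis by tilted simulation

To match the lower bound, we stop forward simulation early and estimate the shape of the remaining posterior from its moments. Ordinary simulation estimates these moments too noisily for our budget, so we tilt the predictives.

### 4.1 Estimating moments

Let $w:[0,1]\to[\frac12,\frac32]$ be Borel, and put $\xi=\int w\,d\nu$. A *tilted simulation* generates $y_1,y_2,\dots$ by

$$z_i=\int w\,d\sigma(y_{1:i}),\qquad y_{i+1}\sim z_i^{-1}\,w\cdot\sigma(y_{1:i}).$$

After $r$ queries it yields the weight $Z_r=z_0\cdots z_{r-1}$. As an estimate of $\mathbf E\,\xi^r$, this weight is at least as good as the $r$th power of an exact draw of $\xi$.

**Lemma 5.** *For every $r\geq1$, we have $\mathbf EZ_r=\mathbf E\,\xi^r$ and $\mathbf EZ_r^2\le\mathbf E\,\xi^{2r}$.*

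*Proof.* The law of $y_{1:r}$ has density $\prod_{j\le r}w(y_j)/Z_r$ with respect to that of $X_{1:r}$. Put $P_i=\prod_{j\le i}w(X_j)$, and write $\mathbf E_i$ for expectation given $X_{1:i}$. Then $\mathbf EZ_r=\mathbf EP_r=\mathbf E\,\xi^r$.

Evaluated along $X$, the normalizer $z_i$ is $\mathbf E_i\xi$. The inequality of arithmetic and geometric means gives

$$\mathbf EZ_r^2=\mathbf E\Big[P_r\prod_{i<r}\mathbf E_i\xi\Big]\le\frac1r\sum_{i<r}\mathbf E\big[P_r(\mathbf E_i\xi)^r\big].$$

By conditional independence and monotonicity of conditional $L^p$ norms, each summand satisfies

$$\mathbf E\big[P_r(\mathbf E_i\xi)^r\big]=\mathbf E\big[P_i\,(\mathbf E_i\xi)^r\,\mathbf E_i(\xi^{r-i})\big]\le\mathbf E\big[P_i\,\mathbf E_i(\xi^{2r-i})\big]=\mathbf E\,\xi^{2r}.\qquad\square$$

### 4.2 Sampling the posterior

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\frac1{12}]$ and equals one on $[\frac16,1]$. For integers $d\ge4$ and $s\ge100^d$, the sampler $\mathcal S(s,d)$ proceeds as follows.

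1. Draw a history $h$ of length $s^2d$ by forward simulation. Let $m$ be its average.
2. Starting from $h$, run $s$ independent tilted simulations of length $sd$, with $w(x)=1+(x-m)/2$. For $1\le j\le d$, let $M_j$ be the average of their values of $e^{-j}Z_{sj}$.
3. By linear programming, find a probability measure $\hat\pi$ on $\{0,1/s,\dots,1\}$ minimizing $\sum_{j\le d}|\int v^j\,d\hat\pi-M_j|$.
4. Draw $v\sim\hat\pi$ and output $\hat\theta=\psi(v)$, where $\psi(v)=m+2\chi(v)\big((ev)^{1/s}-1\big)$.

The sampler uses $2s^2d$ queries. We have $|\psi-m|\le4/s$, and the first four derivatives of $\psi$ are bounded by $C/s$.

We use Jackson's theorem in the following form (DeVore and Lorentz 1993, Ch. 7). If $\Phi\in C^r[0,1]$ and $d\ge r$, then some polynomial of degree at most $d$ is uniformly within $C_rd^{-r}\|\Phi^{(r)}\|_\infty$ of $\Phi$.

We also use the fact that a polynomial of degree at most $d$ bounded by one on $[0,1]$ has coefficients at most $3\cdot6^d$ in absolute value. Indeed, its coefficients in the shifted Chebyshev basis $T_j(2v-1)$ are at most two in absolute value, and the absolute coefficients of $T_j(2v-1)$ sum to $T_j(3)\le6^j$.

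**Lemma 6.** *For $r\in\{1,4\}$ and $F\in C^r(\mathbb R)$ with bounded derivatives, the output of $\mathcal S(s,d)$ satisfies*

$$|\mathbf EF(\hat\theta)-\mathbf EF(\theta)|\le C\,\Gamma d^{-r},\qquad\text{where }\ \Gamma=\sum_{j=1}^rs^{-j}\|F^{(j)}\|_\infty.$$

*Proof.* Realize $h$ as $X_{1:s^2d}$, and put

$$D=\theta-m,\qquad V=e^{-1}(1+D/2)^s,\qquad\bar V=\min(V,1).$$

Hoeffding's bounds, applied given $\nu$, yield

$$\mathbf Ee^{tD}\le e^{t^2/(8s^2d)},\qquad\mathbf P\{|D|>u/s\}\le2e^{-2du^2}.\tag{9}$$

If $|D|\le1/s$, then $V\in[\frac16,1]$ and $\psi(\bar V)=\theta$. In general $|\psi(\bar V)-\theta|\le4/s+|D|$. So (9) gives

$$\mathbf E\,|F(\psi(\bar V))-F(\theta)|\le C\,\Gamma e^{-2d}.\tag{10}$$

Also by (9), $\mathbf EV^{16d}\le e^{-16d}\,\mathbf Ee^{8sdD}\le e^{-8d}$. For $j\le d$ it follows that $\mathbf E(V^j-\bar V^j)\le e^{-8d}$ and $\mathbf EV^{2j}\le2$.

Apply Lemma 5 conditionally on $h$, where $\xi=1+D/2$. It shows that $M_j$ has conditional mean $\mathbf E[V^j\mid h]$ and conditional variance at most $\mathbf E[V^{2j}\mid h]/s$. Hence

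$$\mathbf E\,\big|M_j-\mathbf E[\bar V^j\mid h]\big|\le\sqrt{2/s}+e^{-8d}\le C\,10^{-d}.$$

Rounding the conditional law of $\bar V$ to the grid changes its $j$th moment by at most $j/s$. By the minimality of $\hat\pi$, the quantity

$$\Delta=\sum_{j\le d}\Big|\int v^j\,d\hat\pi-\mathbf E[\bar V^j\mid h]\Big|$$

therefore satisfies $\mathbf E\Delta\le Cd\,10^{-d}$.

Let $\Phi=F\circ\psi-F(m)$. Both $\|\Phi\|_\infty$ and $\|\Phi^{(r)}\|_\infty$ are at most $C\Gamma$. Jackson's theorem gives a polynomial of degree at most $d$ within $C\Gamma d^{-r}$ of $\Phi$, and its coefficients are at most $C\Gamma6^d$ in absolute value. Thus

$$\Big|\int\Phi\,d\hat\pi-\mathbf E[\Phi(\bar V)\mid h]\Big|\le C\,\Gamma\big(d^{-r}+6^d\Delta\big).$$

Take expectations and add (10). Both $d\,(0.6)^d$ and $e^{-2d}$ are $O(d^{-4})$. □

*Proof of Theorem 2 (sampling).* It suffices to achieve error $C\epsilon$. Choose powers of two $d$ and $s_0$ with

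$$\tfrac1{20}\log\tfrac1\epsilon<d\le\tfrac1{10}\log\tfrac1\epsilon,\qquad\frac1{\epsilon d}\le s_0<\frac2{\epsilon d}.\tag{11}$$

For small $\epsilon$ we have $d\ge4$ and $100^d\le\epsilon^{-1/2}\le s_0/d$. By Lemma 6 with $r=1$, the law of the output of $\mathcal S(s_0,d)$ is within $C/(s_0d)\le C\epsilon$ of the law of $\theta$. Clipping the output to $[0,1]$ does not increase this distance. The number of queries is $2s_0^2d\le C\epsilon^{-2}/\log(1/\epsilon)$. □

### 4.3 Computing the posterior

We combine samplers of different accuracies, using the following standard estimate. Suppose $U,U'\in[-1,2]$ and $\mathbf E|U-U'|\le b$. Then the average of $K$ independent copies of $\delta_U-\delta_{U'}$ estimates $\mathrm{law}(U)-\mathrm{law}(U')$ with expected error at most $\sqrt{3b/K}$ in $\|\cdot\|$. To see this, bound the variance of its distribution function at $t$ by $K^{-1}\mathbf P\{t\text{ lies between }U,U'\}$, and apply the Cauchy–Schwarz inequality.

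In particular, if one pair costs $M$ queries and $\delta^2\le b$, then

$$\text{expected error }2\delta\text{ costs at most }2Mb/\delta^2\text{ queries.}\tag{12}$$

*Proof of Theorem 2 (computing).* Keep the parameters (11). Let $I=\log_2d$. For $0\le i\le I$, let $s_i=2^{-i}s_0$, and let $\eta_i$ be the law of the unclipped output of $\mathcal S(s_i,d)$. It suffices to estimate $\eta_0$ with expected error $C\epsilon$, using $Cs_0\epsilon^{-2}$ queries.

Put $b_i=2^{i/2}/(s_id)$, so that $b_i\le2^{3i/2}\epsilon$ and $s_ib_i\le1$. Fix a random variable $\Xi$ with a smooth density supported in $[-1,1]$, and let $\mathcal T_i$ denote convolution with the law of $b_i\Xi$. Then

$$\eta_0=\eta_I+\sum_{i<I}\Big[(\eta_i-\mathcal T_i\eta_i)-(\eta_{i+1}-\mathcal T_i\eta_{i+1})\Big]+\sum_{i<I}\mathcal T_i(\eta_i-\eta_{i+1}).\tag{13}$$

The last sum is small enough to discard. If $F$ is 1-Lipschitz, the $j$th derivative of $x\mapsto\mathbf EF(x+b_i\Xi)$ is bounded by $Cb_i^{1-j}$ for $1\le j\le4$. Applying Lemma 6 with $r=4$ to both samplers gives

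$$\|\mathcal T_i(\eta_i-\eta_{i+1})\|\le Cb_i(ds_ib_i)^{-4}=Cb_i2^{-2i}\le C\epsilon\,2^{-i/2}.$$

Each parenthesized difference in the middle sum has the form $\mathrm{law}(U)-\mathrm{law}(U+b_i\Xi)$. Estimate it by (12) with $b=b_i$ and $\delta=2^{-i/8}\epsilon$. The cost is at most

$$Cs_i^2d\,b_i\,2^{i/4}\epsilon^{-2}=Cs_0\epsilon^{-2}2^{-i/4}.$$

Both the errors and the costs sum as required.

It remains to estimate $\eta_I$. Let $N=s_I^2d$, a power of two, and let $\bar X_r$ be the average of the first $r$ observations simulated in step 1 of $\mathcal S(s_I,d)$. Write $\eta_I-\delta_0$ as the telescoping sum of differences of laws along

$$0,\ \bar X_1,\ \bar X_2,\ \bar X_4,\ \dots,\ \bar X_N,\ \hat\theta.$$

The last pair differs by at most $4/s_I$. With $\delta=\epsilon$, it costs $Cs_Id\,\epsilon^{-2}=Cs_0\epsilon^{-2}$ queries. The pair ending in $\bar X_r$, where $r=2^{-j}N$, needs $r$ queries and has expected difference at most $Cr^{-1/2}$. With $\delta=2^{-j/8}\epsilon$, it costs at most

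$$C\sqrt N\,\epsilon^{-2}2^{-j/4}\le Cs_0\epsilon^{-2}2^{-j/4}.$$

These errors and costs also sum as required. In every use of (12), we have $\delta^2\le b$ for small $\epsilon$.

We obtain a finitely supported signed measure of total mass one whose expected distance from the law of $\theta$ is at most $C\epsilon$. Output a nearest probability measure on a grid of mesh at most $\epsilon$ in $[0,1]$. This at most doubles the error, apart from an additive $\epsilon$. All the simulations can run in parallel, so $2s_0^2d$ rounds suffice. □

## 5 Related work

Freer and Roy (2010) derive their theorem from the computable de Finetti theorem (Freer and Roy 2012). They give no rates, and ask when the de Finetti measure can be computed efficiently. Later work reduces the cost of predictive resampling by Gaussian approximation in parametric models (Fong and Yiu 2024), or by replacing an expensive rule with a cheaper one (Nagler and Rügamer 2025). Theorem 1 limits what any black-box shortcut can guarantee over all exchangeable sequences in $[0,1]$. Ackerman, Freer, and Roy (2019) obtain noncomputable conditional distributions by hiding information in the low-order digits of an observation, and our encoding follows that idea.

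The closest oracle lower bound we know is due to Anari, Gao, and Rubinstein (2024). They show that sampling a distribution on $\{0,1\}^n$ in total variation, with polynomially many queries to its conditional marginals, needs $\widetilde\Omega(n^{1/3})$ rounds. Anari et al. (2025) give an upper bound of $O(\sqrt{n\log q}\,\log^3n)$ expected rounds on an alphabet of size $q$. Linear constraints that can be discovered only one level at a time appear in the former paper. Our keys implement that idea with the secret sharing scheme of Shamir (1979), and Reed–Solomon codes were also used for sampling lower bounds by Anari et al. (2021). Such constraints make it hard to produce an entire typical sequence. Theorem 1 concerns a single real number, to coarse accuracy, and so must also rule out learning it from exact answers to short queries. That is the role of the corrections in (5).

The relation between matching moments and Wasserstein distance is developed for mixtures of coins by Li et al. (2015) and Tian, Kong, and Valiant (2017). Vinayak et al. (2019) show that, in a range of parameters, $N$ independent sequences of $t$ flips determine the mixing distribution to within $\Theta(1/\sqrt{t\log N})$. The same scale appears in (4). Their lower bound rests on sampling noise and, as Example 2 shows, does not hold for exact predictions. Their upper bound uses polynomially many sequences of length $t$, whereas our sampler uses $O(t)$ queries in total.

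Steps 3 and 4 of the sampler are a form of local moment matching (Han, Jiao, and Weissman 2018). The weights in Lemma 5 are those of sequential imputation (Kong, Liu, and Wong 1994). Section 4.3 uses multilevel Monte Carlo (Giles 2008; Giles, Nagapetyan, and Ritter 2015), and the last part of Section 3.4 is Assouad's argument (see Tsybakov 2009).

Our bounds count queries rather than running time. The hard models depend on $\epsilon$ and the query budget, and they use $O(\epsilon^{-2})$ binary digits of each observation. It remains to determine how few digits suffice for the same lower bounds, and to close the logarithmic gap in Corollary 1 for the full directing measure.
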